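# Counting the stable states of a Hopfield model with few mismatched memory patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the one-spin-flip stable states of the mixed Hopfield model, in which $N$ Ising neurons store $P\ge2$ patterns that are binary on $K$ sites and Gaussian on the others. For $K\gg P\sqrt N$, the mean number of stable states that reproduce the binary part of a given pattern is asymptotic to $[e^{-\chi}/(1-\chi)]^{P-1}$, where $\chi$ is the zero temperature susceptibility. When $P$ and the fraction of Gaussian sites are fixed, we also find the limit law of this number. For fixed $P$ and $K/\sqrt N\to\kappa<\infty$, which includes purely Gaussian patterns, the total number of stable states divided by $N^{(P-1)/2}$ converges in law to an almost surely positive variable. In this regime the states concentrate on a random set of dimension $(P-1)/2$ in overlap space and stay at a macroscopic distance from the patterns. All results are proved, without replicas.

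## I. Introduction

The Hopfield network [1] recalls a memory by lowering an energy until no single neuron can lower it further. Its possible answers are therefore its one-spin-flip stable states. Free energy calculations locate them only up to $o(N)$ spins, and do not say whether a memory is one stable state or many. We address this question for patterns that are *mismatched*, meaning that some of their entries are real numbers which an Ising neuron cannot reproduce.

The neurons $s_i=\pm1$ have energy

$$H=-\frac12\sum_{i\ne j}J_{ij}s_is_j,\qquad J_{ij}=\frac1N\sum_{\mu=1}^P\xi_i^{(\mu)}\xi_j^{(\mu)}. \tag{1}$$

We use the mixed model of Leuzzi, Patti and Ricci-Tersenghi [2], which builds on Ref. [3]. The pattern entries are independent. They are standard Gaussian on the sites $i\le L=pN$ and uniform in $\{\pm1\}$ on the other $K=N-L$ sites. At zero temperature and vanishing load, the equations of Ref. [2] give the retrieval overlap and the susceptibility

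$$m_0=\frac{K+\gamma L}{N},\qquad \chi=\frac{\gamma L}{K+\gamma L},\qquad \gamma=\sqrt{2/\pi}. \tag{2}$$

That work finds a capacity proportional to $(1-p)^2$, interprets $\chi\to1$ as the onset of spherical symmetry, and proposes the sub-extensive regime for further study.

For finitely many Gaussian patterns the symmetry was observed in Ref. [4]. For two patterns, Bovier, van Enter and Niederhauser [5] proved that the fluctuations of the disorder select a random pair of equilibrium states on a circle. At extensive load the free energy has recently been determined for Gaussian [6] and for binary patterns [7]. These are equilibrium results. Work on stable states has concentrated on binary patterns: Gardner [8] computed the exponential rate of their mean number at extensive load, and Gayrard [9] constructed large families of mixture states. We know of no count for mismatched patterns at sub-extensive load beyond the deterministic bound $O(N^{P-1})$ that follows from Cover's theorem [10].

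In Sec. II we derive an exact counting formula at finite size. It shows that a mismatched memory is a cloud of stable states, whose mean size is set by $\chi$, and it gives the limit law of the cloud at fixed $P$ and $p$. In Sec. III we study fixed $P$ and $K=O(\sqrt N)$. There the typical number of stable states is of the order of the square root of Cover's bound. We also show that $\sqrt N$ binary sites is the threshold for a pattern to have a stable state nearby. The longer proofs are in the appendices.

## II. The mixed Hopfield model at zero temperature

### A. Stable states and an exact counting formula

Put $d=P-1\ge1$. Let $\xi_i\in\mathbb R^P$ be the row of pattern entries at site $i$, and let

$$S=\sum_i s_i\xi_i=N\,(m^{(1)},\dots,m^{(P)}).$$

Then $H=-|S|^2/2N$ up to a constant, and $s$ is *stable* if and only if

$$s_i\,\xi_i\cdot S\ge|\xi_i|^2\quad\text{for all } i. \tag{3}$$

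We call $u=S/|S|\in\mathbb S^d$ the *direction* of the state. We write $\Pi_u$ for the projection on $u^\perp$ and $du$ for surface measure.

A stable state has $s_i=\operatorname{sgn}(\xi_i\cdot u)$, so it is determined by a cell of the arrangement of hyperplanes $\xi_i^\perp$. For fixed $P$ there are $O(N^d)$ cells [10]. If all entries are binary, the number of cells is bounded independently of $N$.

Let $\mathcal N$ be the number of stable states. The *cloud* of the first pattern is the set of stable states with $s_i=\xi_i^{(1)}$ on every binary site, and $\mathcal N_1$ is its size. In the language of Ref. [2], these are the stable states with bimodal overlap one.

Assume $K\ge1$. In the cloud the binary sites contribute to $S$ the vector

$$h=\sum_{i>L}\xi_i^{(1)}\xi_i,\qquad |h|\ge h_1=K.$$

For $\sigma\in\{\pm1\}^L$ put $S=h+\sum_{i\le L}\sigma_i\xi_i$. Call $\sigma$ *aligned* if $h\cdot S>0$ and $\sigma_i\xi_i\cdot S>0$ for all $i\le L$. Every state of the cloud is aligned.

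We describe the disorder as seen from an aligned state by a reference law $\hat{\mathbb P}$. Under it, the vectors $\eta_i=(x_i,g_i)$, $i\le L$, are independent, with $x_i$ half-normal and $g_i$ an independent standard Gaussian vector in $\mathbb R^d$. Define

$$G=\sum_i g_i,\qquad r=\sqrt{|h|^2-|G|^2},\qquad \hat h=(r,-G),\qquad R=r+\sum_i x_i,$$

so that $\hat h+\sum_i\eta_i=Re_1$.

**Lemma 1.** *Condition on the binary rows. For every measurable $\Psi\ge0$ that is invariant under simultaneous rotations of its arguments,*

$$\mathbb E\sum_{\sigma\ \mathrm{aligned}}\Psi(h,\sigma_1\xi_1,\dots,\sigma_L\xi_L)=\hat{\mathbb E}\big[w\,\Psi(\hat h,\eta_1,\dots,\eta_L)\big],\qquad w=\Big(\frac R{|h|}\Big)^d\frac{|h|}{r}\,\mathbf 1_{|G|<|h|}. \tag{4}$$

*Proof.* The left side is $2^L$ times the term $\sigma=(1,\dots,1)$. The Gaussian rows are rotation invariant, so we may take $h$ uniform on the sphere of radius $|h|$. Given the rows, $S$ is then uniform on the sphere of that radius centred at $Z=\sum_{i\le L}\xi_i$.

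Take a direction $u$ with $\xi_i\cdot u>0$ for all $i\le L$. Its ray meets the part $\{h\cdot S>0\}$ of that sphere exactly when $|\Pi_uZ|<|h|$. It then does so once, at $S=Ru$, where $R=Z\cdot u+r$ and $r=h\cdot u=(|h|^2-|\Pi_uZ|^2)^{1/2}$.

The area element at this point is $R^d(|h|/r)\,du$, and the total area is $|h|^d|\mathbb S^d|$. After averaging over the rows, the integrand does not depend on $u$, so we take $u=e_1$. The factor $2^L$ normalizes the conditions $\xi_i\cdot e_1>0$. ∎

### B. The mean size of the cloud

**Theorem 2.** *Let $P\ge2$ and $K$ depend on $N$, with $P\sqrt N/K\to0$. Then*

$$\mathbb E\,\mathcal N_1=(1+o(1))\left(\frac{e^{-\chi}}{1-\chi}\right)^{P-1}. \tag{5}$$

The proof is in Appendix A. The factor $(1-\chi)^{-d}$ comes from the weight $w$. The factor $e^{-\chi d}$ is the probability that no Gaussian site violates the margin in Eq. (3). Factors of the first kind are known from the "flocks" of equilibria of finely discretized convex bodies [11].

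Each additional pattern multiplies the mean size of every cloud by the same number. This number is about $1.15$ for $p=0.5$, $1.96$ for $p=0.8$ and $6.3$ for $p=0.95$. For $K\ll N$ it is asymptotic to $\gamma N/(eK)$.

### C. The cloud at a fixed number of patterns

For $0<\chi<1$, let $\{(t_i,g_i)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$. The $t_i$ have rate $\chi$ and the marks $g_i$ are standard Gaussian. For a finite set $F$ of points write $t_F=\sum_{i\in F}t_i$, define $g_F$ in the same way, and put

$$\mathcal E(F)=t_F-|g_F|^2. \tag{6}$$

Call $F$ a local minimum if adding or removing one point never lowers $\mathcal E$. Let $\mathsf n$ be the number of local minima.

**Theorem 3.** *Fix $P\ge2$, let $L/N\to p\in(0,1)$, and let $\chi$ denote the limit of the susceptibility in Eq. (2). Then $\mathsf n<\infty$ almost surely, and*

$$\mathbb P\big(\mathcal E(F)\ge0\text{ for every finite }F\big)=(1-\chi)^{P-1}. \tag{7}$$

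*The law of $\mathcal N_1$ converges to the law of $\mathsf n$ conditioned on this event, which has mean $[e^{-\chi}/(1-\chi)]^{P-1}$. The Hamming diameter of the cloud is bounded in probability.*

The proof is in Appendix C. The quantity $2\mathcal E(F)/N$ is the cost of flipping the set $F$, so Eq. (7) is the probability that the reference state is the lowest state of its cloud. For $P=2$ it is a persistence probability for an integrated random walk, and a formula of this type was found by Vysotsky [12]. Equation (7) holds in every dimension.

## III. The mixed model near the Gaussian limit

### A. Number and location of the stable states

When $K$ is of order $\sqrt N$, the pull of the binary sites is comparable with the fluctuations of the Gaussian ones. The fluctuations are described by the centred Gaussian field $X$ on $\mathbb S^d$ with covariance $c(u\cdot v)$, where

$$c(q)=\frac2\pi\Big(\sqrt{1-q^2}+q\arcsin q-1\Big). \tag{8}$$

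This is the covariance of $|\xi\cdot u|$ and $|\xi\cdot v|$ for a Gaussian row. The field $X$ is the zero temperature analogue of the random potential of Ref. [5].

The pull is described by $V(u)=\mathbb E|B\cdot u|$, with $B$ uniform in $\{\pm1\}^P$. For $\kappa>0$ let $\Omega$ be the sphere without the hyperplanes $B^\perp$, and for $\kappa=0$ let $\Omega=\mathbb S^d$. With spherical gradients, put

$$Y=\nabla X+\kappa\nabla V,\qquad \mathcal Z=\{u\in\Omega:Y(u)=0\}.$$

Let $\phi_\tau$ be the centred Gaussian density on $\mathbb R^d$ with covariance $\tau I$. The local time of $Y$ at zero [13] is the random measure $\ell$ defined, for continuous $f$, by the $L^2$ limit

$$\ell(f)=\lim_{\tau\to0}\int f(u)\,\phi_\tau(Y(u))\,du. \tag{9}$$

**Theorem 4.** *Fix $P\ge2$ and let $K/\sqrt N\to\kappa\in[0,\infty)$.*

*(i) The limit (9) exists and, in law for the weak topology,*

$$N^{-d/2}\sum_{s\ \mathrm{stable}}\delta_{S/|S|}\ \longrightarrow\ (\gamma/e)^d\,\ell. \tag{10}$$

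*Moreover,*

$$\mathbb E\,\mathcal N=(1+o(1))\Big(\frac{\sqrt N}{\pi e}\Big)^{d}\int e^{-\kappa^2|\nabla V(u)|^2/2}\,du. \tag{11}$$

*(ii) Almost surely $0<\ell(\mathbb S^d)<\infty$, the support of $\ell$ is the closure of $\mathcal Z$, and $\mathcal Z$ has Hausdorff dimension $d/2$.*

The two parts are proved in Appendices D and E. By the positivity in (ii), $N^{(P-1)/2}$ is the order of $\mathcal N$ in a typical sample as well as on average. For example, two Gaussian patterns produce asymptotically $2\sqrt N/e$ stable states on average.

Equation (11) matches both neighbouring regimes. Near $e_1$ we have $V(u)=u_1$, so for large $\kappa$ this region contributes $[\gamma N/(eK)]^d$, as in Eq. (5). For $\kappa=0$ and large $P$, the right side is $[2N/(\pi ed)]^{d/2}$ up to factors subexponential in $P$. This is the small load form of Gardner's exponent [8].

### B. The threshold for retrieval

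Let $m^*$ be the largest overlap $m^{(1)}$ of a stable state.

**Proposition 5.** *Fix $P\ge2$. If $K/\sqrt N\to\infty$, then $m^*-m_0\to0$ in probability. If $K=O(\sqrt N)$, then*

$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb P(m^*>m_0-\delta)=0.$$

The proof is in Appendix B. Every zero temperature single-spin descent ends in a stable state. In the purely Gaussian model it therefore loses a macroscopic part of the overlap, even if it starts from $\operatorname{sgn}\xi^{(1)}$ and only two patterns are stored. The limits $N\to\infty$ and $p\to1$ do not commute.

## IV. Conclusions

The susceptibility that measures the spherical symmetry of the mixed model also counts its stable states. At fixed $P$ and $0<p<1$, a memory is a finite random cloud of states that differ in a bounded number of spins. The mean size of the cloud grows like $(1-\chi)^{-(P-1)}$ as binary sites are removed. At $K\asymp\sqrt N$ there are of order $N^{(P-1)/2}$ stable states, spread over a fractal set that avoids the patterns.

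For $P\to\infty$, and for $\sqrt N\ll K\ll N$, we have determined only the mean size of the cloud, under the hypothesis of Theorem 2. Its typical size in these regimes remains open. It would also be interesting to know which stable state a given dynamics selects.

## Appendix A: Mean size of the cloud

We prove Theorem 2. The hypothesis implies $d^2\ll K^2/N\le K\le N$. Condition on the binary rows and put

$$M=|h|+\gamma L,\qquad \Theta_h=(M/|h|)^d\,e^{-\gamma Ld/M}.$$

Let $\Theta=[e^{-\chi}/(1-\chi)]^d$, which is the value of $\Theta_h$ at $|h|=K$. Since $|h|\ge K$ and $e^{-\chi}/(1-\chi)$ increases with $\chi$,

$$(K/|h|)^d\,\Theta\le\Theta_h\le\Theta. \tag{A1}$$

**The margin.** Let $\mathcal M(\rho)$ be the event that $\rho x_i\ge x_i^2+|g_i|^2$ for all $i\le L$. It increases with $\rho$. Under $\hat{\mathbb P}$, stability on the Gaussian sites is the event $\mathcal M(R)$.

A row violates the inequality if $x<|g|^2/\rho$. Conversely, a violation with $x\le\rho/2$ implies $x<2|g|^2/\rho$, and hence $x<|g|^2/\rho+4|g|^4/\rho^3$. The half-normal density is $\gamma+O(x^2)$. So, uniformly in $\rho\ge N/2$, a violation has probability $\gamma d/\rho+O(d^3/N^3)$, and

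$$\hat{\mathbb P}(\mathcal M(\rho))=\exp\big(-\gamma Ld/\rho+o(1)\big). \tag{A2}$$

Given $\mathcal M(\rho)$, the rows remain independent. The $x_i$ are uniformly subgaussian with mean $\gamma+O(d/N)$. The $g_i$ are symmetric, with second moment at most $2d$.

Fix $0<\epsilon<1/4$ and put $\rho_j=M(1+j\epsilon/d)$.

**Upper bound.** Let $\bar R=|h|+\sum_ix_i\ge R$. By Lemma 1, the conditional mean of $\mathcal N_1$ is at most

$$\hat{\mathbb E}\big[(\bar R/|h|)^d\,(|h|/r);\ |G|<|h|,\ \mathcal M(\bar R)\big].$$

First take the part $|G|>\epsilon|h|$ and drop the margin. The variables $\bar R$ and $G$ are independent, and Gaussian concentration gives $\hat{\mathbb E}(\bar R/M)^d\le e^{d^2L/2M^2}=1+o(1)$. Put $\Lambda=|h|^2/L\gg d^2$. The $\chi^2_d$ density at $z\ge1$ is at most $2^{d/2}e^{-z/4}$, so

$$\hat{\mathbb E}\big[|h|/r;\ \epsilon|h|<|G|<|h|\big]\le2^{d/2}\Lambda e^{-\epsilon^2\Lambda/4}\int_0^1\frac{dy}{\sqrt{1-y}}=o(e^{-d}).$$

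This part is therefore $o(\Theta_h)$. It is absent if $L=0$.

On the remaining part, $|h|/r\le(1-\epsilon^2)^{-1/2}$. Split it into the pieces $\{\bar R\le\rho_1\}$ and $\{\rho_{j-1}<\bar R\le\rho_j\}$, $j\ge2$. On the $j$-th piece $\mathcal M(\bar R)$ implies $\mathcal M(\rho_j)$, and Eq. (A2) gives

$$(\rho_j/|h|)^d\,\hat{\mathbb P}(\mathcal M(\rho_j))\le(1+o(1))\,e^{2j\epsilon}\,\Theta_h.$$

Since $N/d\gg d$, the subgaussian bound gives, for $j\ge2$,

$$\hat{\mathbb P}\big(\bar R>\rho_{j-1}\mid\mathcal M(\rho_j)\big)\le e^{-c(j-1)^2\epsilon^2N/d^2}.$$

As $N/d^2\to\infty$, the pieces with $j\ge2$ sum to $o(\Theta_h)$. All bounds are uniform in $h$. By Eq. (A1), $\limsup\mathbb E\mathcal N_1/\Theta\le e^{2\epsilon}(1-\epsilon^2)^{-1/2}$.

**Lower bound.** We have $\mathbb E(|h|^2-K^2)=Kd$. Hence, in probability, $(|h|/K)^d\to1$ and $\sqrt P\,\angle(h,e_1)\to0$.

If $|S|\ge2P$ and $|u-e_1|\le1/(2\sqrt P)$, all binary sites are stable, because $\xi_i^{(1)}\xi_i\cdot u\ge1/2$. For typical $h$ it is therefore enough to count the aligned $\sigma$ that are stable on the Gaussian sites and satisfy $|S|\ge2P$ and $\angle(S,h)\le1/(4\sqrt P)$. These conditions are rotation invariant, so Lemma 1 applies.

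Condition on $\mathcal M(\rho_{-1})$. In probability,

$$|G|=O(\sqrt{Nd})=o(K/\sqrt P),\qquad |h|-r\le|G|^2/K=o(N/d),\qquad \sum_ix_i-\gamma L=o(N/d).$$

So, with conditional probability tending to one, $R\ge\rho_{-1}$ and all the required conditions hold. On this event $w\ge(1-\epsilon)(M/|h|)^d$. Equations (A1) and (A2) now give $\liminf\mathbb E\mathcal N_1/\Theta\ge(1-\epsilon)e^{-2\epsilon}$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B: Uniform estimates and the retrieval threshold

From now on $P$ is fixed. Put

$$Z_N(u)=N^{-1/2}\Big[\sum_{i\le L}\xi_i\operatorname{sgn}(\xi_i\cdot u)-\gamma Lu\Big].$$

The functions $\xi\mapsto\xi^{(\mu)}\operatorname{sgn}(\xi\cdot u)$ form a VC-subgraph class with square integrable envelope, and hence a Donsker class [14, Secs. 2.5 and 2.6]. Thus $\sup_u|Z_N(u)|$ is bounded in probability, and $Z_N$ is asymptotically equicontinuous.

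Also, $\sup_u|u\cdot Z_N(u)|$ is a 1-Lipschitz function of the Gaussian entries. By Gaussian concentration, for every $\epsilon>0$ and large $N$,

$$\mathbb P\Big(\sup_u\Big|\sum_{i\le L}|\xi_i\cdot u|-\gamma L\Big|>\epsilon N\Big)\le e^{-c_\epsilon N}. \tag{B1}$$

*Proof of Proposition 5.* We always have $m^*\le N^{-1}\sum_i|\xi_i^{(1)}|=m_0+o_{\mathbb P}(1)$. Uniformly on the cap $|u-e_1|\le1/(2\sqrt P)$,

$$\sum_{i\le N}|\xi_i\cdot u|=Ku_1+\gamma L+O_{\mathbb P}(\sqrt N).$$

If $K\gg\sqrt N$, a maximizer $u$ of this function over the cap tends to $e_1$. Let $s_i=\operatorname{sgn}(\xi_i\cdot u)$, with any choice at zeros. For every $v$ in the cap,

$$S\cdot v\le\sum_i|\xi_i\cdot v|\le S\cdot u,$$

so $S=|S|u$. One flip changes $S$ by $O_{\mathbb P}(\sqrt{\log N})$. The new vector $S'$ therefore has its direction $u'$ in the cap, and $|S'|\le\sum_i|\xi_i\cdot u'|\le|S|$. Hence $s$ is stable, belongs to the cloud, and has overlap $m_0+o_{\mathbb P}(1)$.

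Now let $K=O(\sqrt N)$. By Eq. (B1), all stable states have $m^{(1)}=(\gamma+o_{\mathbb P}(1))u_1$. One with $m^{(1)}>m_0-\delta$ gives a zero of $u\mapsto\Pi_u(Z_N(u)+h/\sqrt N)$ within $O(\sqrt\delta)$ of $e_1$. This field is asymptotically equicontinuous, and its value at $e_1$ converges in law to a standard Gaussian vector. The claim follows. ∎

## Appendix C: The law of the cloud

We prove Theorem 3.

**A rotation invariant definition.** Fix a small $\delta>0$. Let $\mathcal C$ be the set of $\sigma$ that are stable on the Gaussian sites and have $\angle(S,h)\le\delta$. With probability tending to one, $\mathcal C$ is the cloud:

- Members of $\mathcal C$ have $|S|\ge h\cdot u\ge K/2$ and direction close to $e_1$. They are stable on the binary sites, as in Appendix A.
- Members of the cloud have $h\cdot u>0$ and $\Pi_uh=-\sqrt N\,\Pi_uZ_N(u)=O_{\mathbb P}(\sqrt N)$.

By Appendix B, the cloud is nonempty with probability tending to one. Its energies are almost surely distinct, since they are distinct polynomials in the Gaussian entries.

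We may assume $|h|/K\to1$. Under $\hat{\mathbb P}$ we then have, in probability,

$$\angle(\hat h,e_1)\to0,\qquad\gamma L/R\to\chi,\qquad w\to(1-\chi)^{-d}.$$

On $\{\angle(\hat h,e_1)\le\delta\}$ we have $w\le(1+\sum_ix_i/K)^d/\cos\delta$, which is bounded in $L^2$.

Put $t_i=Rx_i$. Flipping a set $F$ in the reference state gives $S'=(R-2x_F,-2g_F)$, at an energy cost

$$\frac2N\big(t_F-|g_F|^2-x_F^2\big). \tag{C1}$$

**Localization.** For $z\in\mathbb R^d$ define the convex function

$$\Phi_N(z)=2\sum_i(x_i+g_i\cdot z)_-,$$

where $a_-=\max(-a,0)$. Its mean is $\gamma L(\sqrt{1+|z|^2}-1)$ and its variance is at most $CN|z|^3$. So, for $|y|\le3$, the variable $\Phi_N(\rho y)/(\gamma L\rho^2)$ has mean $|y|^2/2+O(\rho^2)$ and variance $O(1/(N\rho))$.

Convergence of convex functions on a dense set to a smooth limit implies locally uniform convergence of their subgradients [15, Theorems 10.8 and 24.5]. Thus, given $\epsilon>0$, sufficient closeness to $|y|^2/2$ on a suitable finite set forces all subgradients to be within $\epsilon$ of $y$ on $|y|\le2$.

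Apply Chebyshev's inequality on this finite set at the scales $\rho=2^kA/N$, and sum over $k\ge0$. If $\delta$ is small enough, then with probability at least $1-C/A$,

$$|\nabla\Phi_N(z)|\le(1+\epsilon)\gamma L|z|\qquad\text{for }A/N\le|z|\le\tan2\delta. \tag{C2}$$

We choose $\epsilon$ and $\delta$ so that also $\chi(1+\epsilon)(1+\tan^22\delta)<1$.

Suppose that flipping $F$ gives a member of $\mathcal C$. Then $S'$ is a positive multiple of $(1,z)$ with $|z|\le\tan2\delta$. Stability forces $F=\{i:x_i+g_i\cdot z<0\}$. Therefore

$$(R-2x_F)z=-2g_F=\nabla\Phi_N(z),\qquad 2x_F\le z\cdot\nabla\Phi_N(z).$$

These relations give $R|z|\le(1+|z|^2)|\nabla\Phi_N(z)|$, so Eq. (C2) implies $|z|<A/N$. Since $R\le2N$ with high probability, it follows that $|g_F|\le A$ and that all points of $F$ lie in

$$D_A=\{(t,g):t\le4A|g|+2|g|^2\}.$$

The same argument applies to the Poisson process, with $\Phi(y)=2\sum_i(t_i+g_i\cdot y)_-$. This function has mean $\chi|y|^2/2$ and variance $O(|y|^3)$. A set $F$ is a local minimum if and only if, for $y=-2g_F$,

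$$t_i+g_i\cdot y\ge|g_i|^2\quad(i\notin F),\qquad t_i+g_i\cdot y\le-|g_i|^2\quad(i\in F).$$

These conditions imply $y=\nabla\Phi(y)$. So, with probability at least $1-C/A$, every local minimum has $|g_F|\le A$ and lies in $D_A$. As $D_A$ has finite intensity, $\mathsf n<\infty$ almost surely. Furthermore,

$$\inf_F\mathcal E(F)=\inf_y\big[\,|y|^2/4-\Phi(y)/2\,\big].$$

The bracket is coercive by the gradient bound, so $\mathcal E$ attains its minimum.

**Passage to the limit.** The points $(t_i,g_i)$ in $D_A$ converge in law to the Poisson process on $D_A$. For $F\subset D_A$ we have $x_F=O_{\mathbb P}(1/N)$.

If also $|g_F|\le A$, the sites outside $D_A$ are stable in both models. At finite $N$ this is because $2x_F+\max_ix_i\le R/2$ with high probability, and then

$$\eta_i\cdot S'-|\eta_i|^2\ge t_i/2-2A|g_i|-|g_i|^2>0.$$

Only finitely many inequalities remain, and in the limit there are almost surely no ties. Let $N\to\infty$ and then $A\to\infty$. By Eq. (C1), the sets $F$ that give members of $\mathcal C$, with their energies multiplied by $N/2$, converge in law to the local minima of $\mathcal E$ with their values.

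Now apply Lemma 1 to the indicator that $\sigma$ is the lowest member of $\mathcal C$ and $|\mathcal C|=k$. This gives

$$\mathbb P(\mathcal N_1=k)\to(1-\chi)^{-d}\,\mathbb P(\mathcal E\ge0,\ \mathsf n=k).$$

Without the condition on $|\mathcal C|$, the left side is the probability that the cloud is nonempty, which tends to one. This proves Eq. (7) and the limit law. Using instead the condition that the diameter exceeds $k$ proves tightness of the diameter.

Finally, the indicator that $\sigma\in\mathcal C$ and $|\mathcal C|>k$ gives

$$\limsup_N\mathbb E\big[|\mathcal C|;\,|\mathcal C|>k\big]\le(1-\chi)^{-d}\,\mathbb P(\mathsf n>k).$$

So $|\mathcal C|$ is uniformly integrable. The mean of the limit law is therefore $(1-\chi)^{-d}\,\mathbb P(t_i\ge|g_i|^2\text{ for all }i)=(1-\chi)^{-d}e^{-\chi d}$. ∎

## Appendix D: Convergence to the local time

We prove Theorem 4(i), using a Kac–Rice representation and the usual $L^2$ construction of local times. Define

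$$S(u)=\sum_{i\le N}\xi_i\operatorname{sgn}(\xi_i\cdot u),\qquad Y_N(u)=N^{-1/2}\,\Pi_uS(u).$$

Condition on the binary rows. By the law of large numbers, we may assume that their contribution to $Y_N$ tends to $\kappa\nabla V$ on $\Omega$. At each $u$, the Gaussian rows contribute a centred Gaussian vector with covariance $(L/N)I$. By the central limit theorem and differentiation of Eq. (8), the finite dimensional laws of $Y_N$ converge to those of $Y$.

For $b>1/2$, let $I_b(u)$ be the indicator that $bN|\xi_i\cdot u|\ge|\xi_i|^2$ for all $i$, and put $\lambda=e^{-\gamma d/b}$.

### 1. Two-point densities

Linear images of products of log-concave laws are log-concave. We use two further facts:

- A log-concave density on $\mathbb R^k$ is at most $C_k(\det\mathrm{Cov})^{-1/2}$ [16, Theorem 5.14].
- Log-concave densities that converge weakly to a continuous density converge uniformly [17, Proposition 2].

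Let $u,v$ be at angle $\theta\in(0,\pi)$. Let $n$ be the number of Gaussian rows for which $\xi_i\cdot u$ and $\xi_i\cdot v$ have opposite signs.

**Lemma 6.** *(a) On the event $\{0<n<L\}$, the pair $(Y_N(u),Y_N(v))$ has a sub-probability density bounded by $C(\sin\theta)^{-d/2}$. The density $p_{uv}$ of $(Y(u),Y(v))$ obeys the same bound.*

*(b) For almost every $(u,v)$, the first density converges locally uniformly to $\lambda p_{uv}$ if the event is further restricted by $I_b(u)=1$. It converges locally uniformly to $\lambda^2p_{uv}$ if the event is restricted by $I_b(u)=I_b(v)=1$.*

*Proof.* (a) Replacing $v$ by $-v$ if needed, assume $\theta\le\pi/2$. Condition on which rows have opposite signs. The vectors $\eta_i=\xi_i\operatorname{sgn}(\xi_i\cdot u)$ are then independent Gaussians conditioned on wedges, so they are log-concave.

For $L-n$ rows the wedge has opening $\pi-\theta\ge\pi/2$, and the covariance is at least $cI$.

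For the other $n$ rows the wedge has opening $\theta$ and axis $u-v$. By reflection symmetry, the covariance is diagonal in an orthogonal basis containing $u-v$ and $\bar u=(u+v)/|u+v|$. The component along the axis is a Rayleigh variable times an independent cosine that is at least $\cos(\pi/4)$. The components orthogonal to $u$ and $v$ are standard Gaussian. Hence the covariance is at least $c\,\Pi_{\bar u}$.

For $a\perp u$ and $a'\perp v$, the conditional variance of $a\cdot Y_N(u)+a'\cdot Y_N(v)$ is therefore at least

$$\frac cN\Big[(L-n)\,|\Pi_{\bar u}(a+a')|^2+n\,|\Pi_{\bar u}(a-a')|^2\Big].$$

On $u^\perp$ and on $v^\perp$, the singular values of $\Pi_{\bar u}$ are at least $\cos(\pi/4)$. So the conditional density is at most

$$CN^d\,[n(L-n)]^{-d/2}. \tag{D1}$$

The variable $n$ is binomial with parameters $L$ and $\theta/\pi$. Any binomial variable satisfies $\mathbb E[n^{-d/2};n\ge1]\le C(\mathbb En)^{-d/2}$. Applying this to $n$ and $L-n$, and using $L/[n(L-n)]=1/n+1/(L-n)$, proves the bound. It passes to the weak limit.

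(b) Let $j\in\{1,2\}$ be the number of restrictions. For almost every $(u,v)$, the binary rows satisfy them when $N$ is large. A Gaussian row violates a given restriction with probability $\gamma d/(bN)+o(1/N)$, as in Appendix A, and violates both with probability $o(1/N)$. The restrictions thus have probability tending to $\lambda^j$.

Conditioning on them leaves the rows independent. By Hölder's inequality, it changes the mean of each summand by $o(N^{-1/2})$ and its covariance by $o(1)$. So the restricted measure converges weakly to $\lambda^jp_{uv}$.

The constraints $bN\,\eta\cdot u\ge|\eta|^2$ and $\pm bN\,\eta\cdot v\ge|\eta|^2$ define balls. The law given the restrictions and $n$ is therefore still log-concave. Along any sequence with $|n-L\theta/\pi|\le L^{2/3}$, this law converges after centring to one fixed Gaussian, which is nondegenerate by the variance bound in (a). Hence its density converges uniformly. By Eq. (D1) and the binomial tail, the other values of $n$ contribute $o(1)$ uniformly.

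The restricted density is thus uniformly close to a mixture of translates of one Gaussian density. Such mixtures are equicontinuous, so weak convergence implies locally uniform convergence. ∎

### 2. The second moment

Fix a continuous $f\ge0$. Let $\ell_\tau(f)$ be the integral in Eq. (9), and let $\ell_{N,\tau}(f)$ be the same integral with $Y_N$ in place of $Y$. With $\phi_0$ the Dirac mass, put

$$Q_{\tau\tau'}=\iint f(u)f(v)\,\big[p_{uv}*(\phi_\tau\otimes\phi_{\tau'})\big](0,0)\,du\,dv.$$

The bound of Lemma 6(a) is integrable on $\mathbb S^d\times\mathbb S^d$. Hence $Q_{\tau\tau'}\to Q_{00}<\infty$ as $\tau,\tau'\to0$.

Since $\mathbb E\,\ell_\tau(f)\ell_{\tau'}(f)=Q_{\tau\tau'}$, the limit (9) exists. Along a subsequence it holds almost surely for a countable dense set of functions $f$, and this defines a finite random measure. Also, for fixed $\tau>0$, $\ell_{N,\tau}(f)\to\ell_\tau(f)$ in law, because these variables are bounded and their moments converge.

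Define

$$\nu_b=N^{d/2}\sum_{u:\,Y_N(u)=0}I_b(u)\,|S(u)|^{-d}\,\delta_u.$$

On each cell $S(u)$ is a constant vector $S$ with $S\cdot u>0$. The only possible zero of $Y_N$ in the cell is $S/|S|$, and the Jacobian there is $(|S|/\sqrt N)^d$. Almost surely no margin inequality is an equality at any of these points, since that would be a nontrivial polynomial relation among the Gaussian entries. If $\psi_\epsilon$ is the uniform density on the ball of radius $\epsilon$ in $\mathbb R^d$, it follows that

$$\nu_b(f)=\lim_{\epsilon\to0}\int f\,I_b\,\psi_\epsilon(Y_N)\,du\quad\text{almost surely}. \tag{D2}$$

Fatou's lemma gives $\mathbb E\nu_b(1)\le C$.

Let $\varsigma$ be the least singular value of the $L\times P$ Gaussian block. Its negative moments of any fixed order are bounded for large $N$, and $|S(u)|\ge\varsigma$. There are $O(N^d)$ cells, so the integrals in Eq. (D2) are dominated by $CN^{3d/2}\varsigma^{-d}$.

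Consider the pairs of zeros in $\nu_b(f)^2$ that have $n\in\{0,L\}$. Each zero has a bounded number of such partners, because the binary hyperplanes cut out a bounded number of cells. Outside the exceptional event of Eq. (B1), every zero has weight $O(N^{-d/2})$, so these pairs contribute at most $CN^{-d/2}\nu_b(1)$. On that event they contribute at most a power of $N$ times $\varsigma^{-2d}$. Their expected contribution thus tends to zero.

For the other pairs, use Eq. (D2), Fatou's lemma and Lemma 6, with part (a) as the dominating function. This gives

$$\limsup_N\mathbb E\,\nu_b(f)^2\le\lambda^2Q_{00}.$$

For the cross term, use dominated convergence in Eq. (D2), discard $n\in\{0,L\}$, and apply Lemma 6(b) and Fatou's lemma. This gives

$$\liminf_N\mathbb E\,\nu_b(f)\,\ell_{N,\tau}(f)\ge\lambda Q_{0\tau}.$$

Consequently,

$$\limsup_N\mathbb E\big[\nu_b(f)-\lambda\ell_{N,\tau}(f)\big]^2\le\lambda^2(Q_{00}-2Q_{0\tau}+Q_{\tau\tau}).$$

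The right side vanishes as $\tau\to0$. So $\nu_b(f)\to\lambda\ell(f)$ in law, and the means converge.

### 3. Removing the weights

A zero $u$ is the direction of a stable state exactly when $I_b(u)=1$ for $b=|S(u)|/N$. Let $b_\pm=\gamma\pm2\epsilon$, with $\epsilon$ small. By Eq. (B1), outside an event of exponentially small probability, every zero has $b_-\le|S(u)|/N\le b_+$. Then

$$b_-^d\,\nu_{b_-}\le N^{-d/2}\sum_{s\ \mathrm{stable}}\delta_{S/|S|}\le b_+^d\,\nu_{b_+}.$$

Letting $\epsilon\to0$ gives convergence in law against every continuous $f\ge0$, which proves Eq. (10).

Since $\mathcal N=O(N^d)$, the exceptional event does not affect the mean. The bound $\mathbb E\nu_b(1)\le C$ is uniform in the binary rows, so we may average over them. Equation (11) now follows from

$$\mathbb E\,\ell(du)=(2\pi)^{-d/2}e^{-\kappa^2|\nabla V(u)|^2/2}\,du.\qquad∎$$

## Appendix E: Positivity and dimension

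We prove Theorem 4(ii). A second moment bound alone gives $\ell\neq0$ only with positive probability. To reach probability one, we show that every zero of $Y$ has infinitely many scales at which that bound can be applied again.

**Decomposition into scales.** Since $c''(q)=\frac2\pi(1-q^2)^{-1/2}$, we have $c(q)=\sum_kc_kq^k$, where $k\ge2$ is even and $c_k\asymp k^{-5/2}$. Write $X=\sum_{j\ge0}X_j$, where the $X_j$ are independent and $X_j$ has covariance $\sum_{4^j<k\le4^{j+1}}c_kq^k$. Put $r_j=2^{-j}$.

For the covariance $q^k$, spherical derivatives of order $m$ have variance $O(k^m)$. Those of $X_j$ therefore have standard deviation $O(r_j^{3/2-m})$. Define

$$\beta_j(u)=\sup_{\operatorname{dist}(v,u)\le r_j}\Big(r_j^{-1/2}|\nabla X_j(v)|+r_j^{1/2}|\nabla^2X_j(v)|\Big),$$

and let $\beta_j'$ be the same supremum with radius $2r_j$. The rescaled Sobolev inequality and Gaussian concentration give $\mathbb Ee^{\beta_j'(u)}\le C$, uniformly in $j$ and $u$.

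By independence, $\sum_{j\le n}\beta'_j(u)$ exceeds $An$ with probability at most $C^{n+1}e^{-An}$. Take a union bound over an $r_n$-net, which has $O(2^{dn})$ points, and apply the Borel–Cantelli lemma. For a large deterministic $A$, almost surely,

$$\sup_u\sum_{j\le n}\beta_j(u)\le An\quad\text{for all large }n. \tag{E1}$$

In particular $\sup_u\beta_j(u)\le Aj$ for large $j$. So $\nabla X$ exists and is Hölder continuous of every order below $1/2$.

Put $\bar\beta_j=\sum_i2^{-|i-j|/2}\beta_i$. Equation (E1) gives $\sup_u\sum_{j\le n}\bar\beta_j(u)\le A'n$ for large $n$, with $A'$ deterministic. Hence, almost surely, *every* point $u$ has $\bar\beta_j(u)\le2A'$ for infinitely many $j$.

**Good scales near a zero.** Write $Y=Y^{<j}+Y^{\ge j}$, where $Y^{\ge j}=\sum_{i\ge j}\nabla X_i$. Let $\mathcal F_j$ be generated by $X_0,\dots,X_{j-1}$. Fix an open cap $U$ whose closure lies in $\Omega$, and for each $j$ fix a finite $(r_j/2)$-net.

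Let $E_j\in\mathcal F_j$ be the event that some ball $D\subset U$ of radius $r_j/2$, centred on the net, satisfies

$$\sup_D|Y^{<j}|\le(2A'+1)\,r_j^{1/2}.$$

Suppose $Y(u)=0$ with $u\in U$. For large $j$ and $\operatorname{dist}(v,u)\le r_j$,

$$|Y^{<j}(v)|\le\sum_{i\ge j}r_i^{1/2}\beta_i(u)+r_j\Big(C+\sum_{i<j}r_i^{-1/2}\beta_i(u)\Big)=r_j^{1/2}\bar\beta_j(u)+Cr_j.$$

So, almost surely on $\{\mathcal Z\cap U\neq\emptyset\}$, infinitely many $E_j$ occur.

**The conditional second moment.** The field $Y^{\ge j}$ is independent of $\mathcal F_j$. At each point it is isotropic, with variance $\sum_{k>4^j}kc_k\asymp r_j$.

Take two points at angle $\theta\le r_j$. For the covariance $q^k$, each of the two gradients has covariance $kI$. Their cross-covariance has norm at most

$$k(1+k\sin^2\theta)\,|\cos\theta|^{k-2},$$

which is less than $k/2$ when $k\sin^2\theta\ge20$. All such $k$ exceed $4^j$. Summing over them shows that the joint covariance of $Y^{\ge j}$ at the two points is at least $c\theta I$. The conditional covariance at the second point given the first obeys the same bound. The joint density is therefore at most $Cr_j^{-d/2}\theta^{-d/2}$.

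On $E_j$, choose the first admissible ball $D$. Take a continuous $f$ with $0\le f\le\mathbf 1_D$ that equals one on the concentric ball of half the radius. The one-point and two-point bounds, together with Eq. (9), give

$$\mathbb E[\ell(f)\mid\mathcal F_j]\ge c\,r_j^{d/2},\qquad \mathbb E[\ell(f)^2\mid\mathcal F_j]\le C\,r_j^{d}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\ell(U)>0\mid\mathcal F_j)\ge c'>0$ on $E_j$, with $c'$ independent of $j$. By Lévy's zero-one law, this conditional probability converges to the indicator of $\{\ell(U)>0\}$. Hence $\mathcal Z\cap U\ne\emptyset$ implies $\ell(U)>0$, almost surely.

Using a countable base of caps, we obtain $\mathcal Z\subset\operatorname{supp}\ell$. Conversely, $\ell$ vanishes on the open set $\{u\in\Omega:Y(u)\ne0\}$. It also vanishes on $\Omega^c$, since $\mathbb E\ell$ has a density. So $\ell$ is carried by $\mathcal Z$, and its support is the closure of $\mathcal Z$.

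**Existence of a zero.** Let $u$ maximize $X+\kappa V$. Suppose that $\kappa>0$ and $B\cdot u=0$ for some $B\in\{\pm1\}^P$. The one-sided derivatives at $u$ along $B$ and $-B$ would then have a positive sum, which is impossible at a maximum. So $u\in\Omega$ and $Y(u)=0$. It follows that $\ell(\mathbb S^d)>0$ almost surely.

**Dimension.** Fix $a<1/2$ and a compact subset of $\Omega$. Cover it with $O(r^{-d})$ balls of radius $r$. By Hölder continuity of an order larger than $a$, for small $r$ every ball that meets $\mathcal Z$ has $|Y|\le r^a$ at its centre. The expected number of centres with this property is $O(r^{-d(1-a)})$. Letting $a\uparrow1/2$ gives $\dim\mathcal Z\le d/2$.

By Lemma 6(a),

$$\mathbb E\iint\operatorname{dist}(u,v)^{-a}\,\ell(du)\,\ell(dv)<\infty\qquad\text{for every }a<d/2.$$

Since $\ell$ is nonzero and carried by $\mathcal Z$, Frostman's energy criterion gives $\dim\mathcal Z\ge d/2$. ∎
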